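# On Truthful Maximin Share Approximation: Shorter Proofs of the Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ equally entitled, risk-neutral agents with nonnegative additive valuations over indivisible goods, and mechanisms that use no payments but may discard goods. A mechanism must be truthful in expectation (TIE), and every allocation it can output must give each agent a fixed fraction of her maximin share (MMS). Babaioff and Frosh [BF26a] proved that this fraction is at most $\frac23$ for two agents, $\frac67$ for three agents, and $\frac9{10}$ for every $n\ge3$. The last bound holds even under a publicly known common strict ranking of the goods. Each of the three bounds has its own construction and proof.

We give a shorter proof of their theorem. For unrestricted additive reports, one argument on $2n$ goods handles two and three agents together, and it improves the three-agent bound from $\frac67$ to $\frac56$. For the $\frac9{10}$ bound, including its public-ranking form, we keep their instance on $n+5$ goods and replace its case analysis by a count of goods. Both arguments end at a profile where the values that the agents can secure by misreporting add up to more than any allocation provides.

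## 1 Introduction

Suppose that indivisible goods are to be divided among $n$ agents who have equal entitlements and nonnegative additive valuations. Since goods cannot be split, an agent cannot always be promised a $\frac1n$ fraction of her total value, and a weaker benchmark is needed.

**The maximin share.** Budish [Bud11] proposed the *maximin share* (MMS): the largest $x$ such that the goods can be divided into $n$ bundles, each worth at least $x$ to the agent. With three or more agents it may be impossible to give everyone her MMS [KPW18]. However, any fixed fraction below one can be guaranteed once $n$ is large enough [FG26, LLTWZ26].

**Private valuations.** When the agents report their own values, fairness is meaningful only if they have no reason to lie. A randomized mechanism is *truthful in expectation* (TIE) if no misreport raises an agent's expected value, whatever the others report. We allow no payments and ask for the MMS guarantee *ex post*, that is, in every allocation the mechanism may output. Under these requirements, the guarantee for general $n$ has risen from $\frac1n$ [BT25] to $\Omega(1/\log n)$ [BFM26] and then to $\frac16$ [MTW26]. For two agents, Babaioff, Feige, and Manaker Morag [BFM26] achieve $\frac23$.

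**The known impossibility.** Babaioff and Frosh [BF26a] showed that truthfulness costs a constant fraction of the MMS for every $n\ge2$. Their proof has three parts: a chain of incentive comparisons on four goods for two agents, another chain on nine goods for three agents, and a single deviation on $n+5$ goods for general $n$. This suggests the following question.

> *Is there a shorter route to these bounds, and do two and three agents need different arguments?*

### 1.1 Our Results

All the bounds below concern mechanisms without payments for risk-neutral additive agents, and all allow free disposal.

**One proof for two and three agents.** For unrestricted additive reports, a single argument shows that no TIE mechanism guarantees more than $\frac23$-MMS to two agents or more than $\frac56$-MMS to three agents. The second bound improves on the $\frac67$ of [BF26a] and uses six goods instead of nine.

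**Arbitrary numbers of agents.** We reprove the $\frac9{10}$ bound for every $n\ge3$, on $n+5$ goods and with a publicly known common strict ranking. Here the instance and the deviation are those of [BF26a], and our contribution is the shorter verification.

**Approximate truthfulness.** The same inequalities recover the lower bounds of [BF26a] on multiplicative incentive slack and improve the one for three agents.

### 1.2 Proof Approach

Under TIE, truth-telling gives an agent at least what she could secure by a misreport. So it is enough to find one profile at which these secured values sum to more than the maximum welfare. We determine what a misreport secures by counting goods.

For two and three agents there are $2n$ goods, and the misreport demands at least two of them. Too few goods then remain to satisfy another agent with only small goods, so each other agent must receive one of her large goods. This one observation settles every mixed profile at which we need to know the allocation.

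For general $n$, a deviator who fails to secure the target value must hold at least three of eight core goods. Some other agent must then be satisfied with a pair of core goods, and only one kind of pair fits.

### 1.3 Additional Related Work

**MMS approximation without incentives.** Feige, Sapir, and Tauber [FST21] prove that exact MMS allocations exist for additive agents whenever there are at most $n+5$ goods. All our instances lie in this range, so the losses we exhibit come entirely from incentives. The nine-good instance of [BF26a] lies outside it. For three agents and any number of goods, a recent computer-assisted proof gives a $\frac{39}{40}$ guarantee [LZH26], matching the example of [FST21].

**Information and truthfulness.** The public-rankings model is due to Amanatidis, Birmpas, and Markakis [ABM16], who study deterministic mechanisms. We use its special case in which all agents have the same strict ranking. The December 2026 revision of [BF26a] also treats Bayesian incentives, which we do not consider.

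**Best-of-Both-Worlds fairness.** For three additive agents there is always an ex-ante proportional lottery over $\frac9{10}$-MMS allocations [BF26b]. Hence $\frac9{10}$-MMS fairness alone cannot force a deviator facing two $v$-reports to receive more than a third of the total $v$-value. This explains why the single deviation of Section 4 cannot also give the three-agent bound.

**Construction credit.** The three-report and single-deviation methods originate with Lin, Tao, Wu, and Zhang [LTWZ26, Section 5] for chores, and Babaioff and Frosh [BF26a] adapted them to goods. Section 3 uses the incentive comparisons of Babaioff and Frosh's three-agent proof, in the opposite order, and for $n=2$ its valuations are a rescaling of their two-agent instance. The six-good instance, the counting lemma, and the joint treatment of the two cases are our additions.

Section 4 takes its valuations, its deviation, and the statement of its bundle lemma from [BF26a]. We supply a different proof of that lemma. Breaking ties directly with small bonuses is the approach of their December revision; their November version used a compactness argument.

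### 1.4 Organization

Section 2 gives the model, the main theorem, and the welfare inequality shared by both proofs. Section 3 treats two and three agents. Section 4 treats general $n$ under a public ranking.

## 2 Model and statement of results

There are $n$ agents and a finite set $G$ of goods. A valuation $v$ assigns a nonnegative number to each good, and $v(S)=\sum_{g\in S}v(g)$. Agents are risk-neutral and there are no payments. Every such valuation is an admissible report unless we say otherwise.

**Allocations and mechanisms.** An allocation gives the agents pairwise disjoint bundles and may leave goods unallocated. A mechanism chooses a lottery over allocations for each profile of reports. We denote agent $i$'s random bundle at the profile $(v_i,v_{-i})$ by $X_i(v_i,v_{-i})$.

**Truthfulness in expectation.** A mechanism has *incentive slack* $\delta\in[0,1)$ if
$$
\mathbb E[v_i(X_i(v_i,v_{-i}))]\ \ge\ (1-\delta)\,\mathbb E[v_i(X_i(v_i',v_{-i}))]
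$$
for all $i$ and all admissible $v_i,v_i',v_{-i}$. It is *TIE* if this holds with $\delta=0$. No symmetry, efficiency, or computational condition is imposed.

**Maximin shares.** Let $\mu_v$ be the maximum of $\min_j v(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $G$. An allocation is *$\alpha$-MMS* if each agent $i$ receives $v_i$-value at least $\alpha\mu_{v_i}$. A mechanism *guarantees $\alpha$-MMS* if, at every admissible profile, all allocations in the support of its lottery are $\alpha$-MMS. To prove an upper bound it suffices to consider $\alpha\le1$.

**Theorem 1.** *Consider TIE mechanisms without payments, with free disposal, for $n$ equally entitled, risk-neutral agents with nonnegative additive valuations.*

1. *For $n=2$, the best possible ex-post MMS guarantee is $\frac23$.*
2. *For $n=3$, it is at most $\frac56$.*
3. *For every $n\ge3$, it is at most $\frac9{10}$, even on $n+5$ goods and even if all reports must respect one publicly known strict ranking.*

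The following table compares the upper bounds.

| Agents | Bound in [BF26a] | Goods used | Bound here | Goods used | Proved in |
|---|---|---|---|---|---|
| $n=2$ | $\frac23$ | $4$ | $\frac23$ | $4$ | Section 3 |
| $n=3$ | $\frac67$ | $9$ | $\frac56$ | $6$ | Section 3 |
| $n\ge3$, public ranking | $\frac9{10}$ | $n+5$ | $\frac9{10}$ | $n+5$ | Section 4 |

We prove all the upper bounds from the definitions. That $\frac23$ is attained is an earlier result, which [BF26a] also cites: *for two additive agents and any number of goods, there is a TIE mechanism that is $\frac23$-MMS ex post* [BFM26, Theorem 3]. The proof of Theorem 1 uses no other outside result.

The upper bounds persist with more goods. Append goods of value zero to the valuation tables below (in Section 4, before adding the bonuses), and ignore them whenever goods are counted.

**The welfare inequality.** Fix a profile $(v_1,\dots,v_n)$. Say that agent $i$ *secures* $s_i$ if some admissible report gives her expected $v_i$-value at least $s_i$ while the others report $v_{-i}$. Under slack $\delta$, her truthful expected value is then at least $(1-\delta)s_i$. Each good goes to at most one agent, so summing over agents gives
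$$
(1-\delta)\sum_{i=1}^n s_i\ \le\ \sum_{g\in G}\max_i v_i(g). \tag{1}
$$
We call the right-hand side the *maximum welfare*.

**Quantitative truthfulness.** Keeping $\delta$ in (1) gives the following necessary conditions for guaranteeing $\alpha$-MMS. The first and last rows are those of [BF26a].

| Agents | Approximation factor | Necessary incentive slack |
|---|---|---|
| $n=2$ | $\frac23<\alpha\le1$ | $\delta\ge\dfrac{3\alpha-2}{18+6\alpha}$ |
| $n=3$ | $\frac56<\alpha\le1$ | $\delta\ge\dfrac{6\alpha-5}{26+12\alpha}$ |
| $n\ge3$ | $\frac9{10}<\alpha\le1$ | $\delta\ge\dfrac{10\alpha-9}{10\alpha n}$ |

## 3 Two and three agents: upper bounds of $\frac23$ and $\frac56$ MMS for TIE mechanisms

**Theorem 2.** *In the model of Section 2 with unrestricted additive reports, no TIE mechanism on $2n$ goods guarantees more than $\frac23$-MMS if $n=2$, or more than $\frac56$-MMS if $n=3$.*

**The instance.** Let $n\in\{2,3\}$ and $k=3(n-1)$, so that the claimed bound is $\frac{k-1}{k}$. Suppose that a TIE mechanism guarantees $\alpha$-MMS with $\alpha>\frac{k-1}{k}$, and choose $\varepsilon>0$ with $k-1+\varepsilon<\alpha k$. Divide the goods into sets $B$ and $C$ of size $n-1$ and a set $U$ of size $2$. We use three reports.

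| Report | Each good of $B$ | Each good of $C$ | Each good of $U$ | MMS at least |
|---|---|---|---|---|
| $H$ | $n+1$ | $1$ | $1$ | $n+1$ |
| $L$ | $1$ | $n+1$ | $1$ | $n+1$ |
| $A$ | $k-1+\varepsilon$ | $n$ | $1$ | $k$ |

Thus $A=(2+\varepsilon,2,1,1)$ for two agents and $A=(5+\varepsilon,5+\varepsilon,3,3,1,1)$ for three.

For the share of $H$, take the goods of $B$ as singletons and $C\cup U$ as the last bundle. The case of $L$ is symmetric. For $A$, pair each good of $B$ with a different good of $U$. These pairs are worth $k+\varepsilon$ each, and the two remaining goods are worth $k$ together. In particular, $A(G)=nk+(n-1)\varepsilon$.

**Roadmap.** We violate (1) at the profile $(L,H,\dots,H)$, with $A$ as every agent's misreport.

| | $n=2$ | $n=3$ |
|---|---|---|
| The $L$-agent secures | more than $4$ | more than $8$ |
| Each $H$-agent secures | $4$ | $5$ |
| Maximum welfare | $8$ | $18$ |

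**Step 1: count the goods.**

**Lemma 1.** *Every $\alpha$-MMS allocation at a profile in $\{H,L,A\}^n$ has the following properties.*

- *(a) An $A$-reporter receives at least two goods, and her bundle meets $B$ or contains all of $C$.*
- *(b) If someone reports $A$, then every $H$-reporter receives a good of $B$ and every $L$-reporter receives a good of $C$.*
- *(c) If everyone reports $H$, then no good is discarded.*

*Proof.* (a) An $A$-reporter needs value above $k-1+\varepsilon$, which no single good provides. A bundle that misses all of $B$ and a good of $C$ is worth at most $1+1$ if $n=2$, and at most $3+1+1$ if $n=3$. In both cases this is $k-1$.

(b) Since $\alpha>\frac{k-1}{k}\ge\frac n{n+1}$, an $H$-reporter needs value above $n$. Without a good of $B$, she therefore needs $n+1$ goods. The $A$-reporter needs two goods, and the other $n-2$ agents need at least one each. This makes $2n+1$ goods, one too many. The same count applies to $L$ and $C$.

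(c) Since $|B|=n-1$, some agent has no good of $B$. She needs $n+1$ goods and the others need at least one each, which uses all $2n$ goods. $\square$

**Step 2: find an agent for whom the report $A$ is valuable.** By Lemma 1(c), the $A$-values of the bundles at $(H,\dots,H)$ always sum to $A(G)>nk$. So some agent's bundle has expected $A$-value above $k$. Number the agents so that she is agent $1$.

Let $Y$ be her random bundle at $(A,H,\dots,H)$. With true valuation $A$ she could report $H$, so TIE gives $\mathbb E[A(Y)]>k$.

By Lemma 1(b), her $n-1$ opponents hold all of $B$. By Lemma 1(a), therefore, $C\subseteq Y\subseteq C\cup U$. The valuation $L$ exceeds $A$ by $1$ on each good of $C$ and agrees with it on $U$. Hence
$$
\mathbb E[L(Y)]=\mathbb E[A(Y)]+n-1>4(n-1). \tag{2}
$$

**Step 3: add up the secured values at $(L,H,\dots,H)$.** By (2), agent $1$ secures more than $4(n-1)$ by reporting $A$.

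Suppose instead that an agent $i\ge2$ reports $A$. By Lemma 1(b), agent $1$ holds a good of $C$. By Lemma 1(a), agent $i$ then receives a good of $B$ and at least one more good. Her true valuation is $H$, so she secures $n+2$.

The maximum welfare is $2(n-1)(n+1)+2=2n^2$. The secured values sum to strictly more than
$$
4(n-1)+(n-1)(n+2)=2n^2-(n-2)(n-3)=2n^2 .
$$
This contradicts (1) and proves Theorem 2. $\square$

**Extension to approximate TIE.** Put $\gamma=\frac{n-1}{n}\varepsilon$. With slack $\delta$, Step 2 gives $\mathbb E[A(Y)]\ge(1-\delta)(k+\gamma)$. The restrictions on bundles do not change, so (1) becomes
$$
(1-\delta)\bigl(2n^2-\delta k+(1-\delta)\gamma\bigr)\le2n^2 .
$$
Hence $(1-2\delta)\gamma\le(1-\delta)^2\gamma\le\delta(2n^2+k)$, and so
$$
\delta\ge\frac{\gamma}{2n^2+k+2\gamma}.
$$
Letting $\varepsilon$ increase to $\alpha k-k+1$ gives the first two rows of the slack table in Section 2.

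## 4 $n\ge3$: an upper bound of $\frac9{10}$ MMS for TIE mechanisms with a public ranking

**Theorem 3.** *In the model of Section 2, for every $n\ge3$, no TIE mechanism on $n+5$ goods guarantees more than $\frac9{10}$-MMS, even if all reports must respect one publicly known strict ranking.*

**Roadmap.** We violate (1) at a profile of identical valuations. The maximum welfare is just below $10n$, and each agent secures $10$.

**The instance.** Suppose that a TIE mechanism guarantees $\alpha$-MMS with $\alpha>\frac9{10}$. Choose $\varepsilon\in(0,1)$ with $\alpha(10-\varepsilon)>9$. List the goods in the order of the public ranking. The first $n-3$ are *extra* goods and the last eight form the *core*. The following valuations are those of [BF26a].

| | Each extra good | $e$ | $d_2$ | $d_1$ | Each of $b_1,b_2,b_3$ | Each of $a_1,a_2$ |
|---|---|---|---|---|---|---|
| $v$ | $10$ | $7$ | $6$ | $6-\varepsilon$ | $3$ | $1$ |
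| $w$ | $9$ | $7$ | $5$ | $4$ | $3$ | $1$ |

Give each good a bonus $p(g)>0$. Choose the bonuses strictly decreasing along the list and so small that
$$
p(G)<\min\left\{\varepsilon,\ \tfrac1{10},\ \alpha(10-\varepsilon)-9\right\}.
$$
Both rows of the table are nonincreasing, so $v+p$ and $w+p$ respect the strict ranking. These are the only reports we use.

**Step 1: the bundle requirements.** Under $v$, the core splits into bundles worth $7+3$, $6+3+1$, and $(6-\varepsilon)+3+1$. Under $w$, it splits into bundles worth $7+1+1$, $5+4$, and $3+3+3$. Taking the extra goods as singletons gives $\mu_{v+p}\ge10-\varepsilon$ and $\mu_{w+p}\ge9$.

Consequently, a bundle $S$ given to a $(v+p)$-reporter and a bundle $Y$ given to a $(w+p)$-reporter satisfy
$$
v(S)\ge\alpha(10-\varepsilon)-p(G)>9,\qquad w(Y)\ge9\alpha-p(G)>8 .
$$
Since $w$ is integer-valued, $w(Y)\ge9$.

**Step 2: count the goods.**

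**Lemma 2.** *Suppose that an allocation gives one agent a bundle $Y$ with $w(Y)\ge9$ and gives every other agent $v$-value above $9$. Then $v(Y)\ge10$.*

*Proof.* Suppose that $v(Y)<10$, so $Y$ has no extra good. We have $v\ge w$ on every good, with a gap of at least $1$ on each of $d_1$ and $d_2$, so $Y$ contains neither of these. Thus $Y$ is drawn from the goods of values $7,3,3,3,1,1$, and $v(Y)=w(Y)=9$. No one or two of these values sum to $9$, so $|Y|\ge3$.

At least two of the other $n-1$ agents have no extra good. They share at most five core goods, so one of them has a bundle $R$ with $|R|\le2$. The core has $v$-value $30-\varepsilon$, of which $Y$ takes $9$ and the second agent takes more than $9$. Hence
$$
9<v(R)<12-\varepsilon .
$$
The only way to reach this range with at most two core goods is $7+3$. That leaves at most $3+3+1+1=8$ for $Y$, a contradiction. $\square$

**Step 3: add up the secured values at $(v+p,\dots,v+p)$.** By Step 1 and Lemma 2, every agent secures $10$ by reporting $w+p$. The maximum welfare is
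$$
v(G)+p(G)=10n-\varepsilon+p(G)<10n .
$$
This contradicts (1) and proves Theorem 3. Together with Theorem 2 and the two-agent mechanism of [BFM26], it proves Theorem 1. $\square$

**Extension to approximate TIE.** With slack $\delta$, inequality (1) reads $10n(1-\delta)\le10n-\varepsilon+p(G)$. Let $p(G)$ tend to zero, and then let $\varepsilon$ increase to $10-\frac9\alpha$, which is at most $1$. This gives $\delta\ge\frac{10\alpha-9}{10\alpha n}$, also under the public ranking.

## AI disclosure

This paper, including its proofs, was produced by an AI system. No step of the proofs relies on a computer search.
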